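# Contrastive Learning Beats Spectral Clustering with the Right Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Tan et al. (2024) identified the InfoNCE objective with a form of spectral clustering, and observed that Laplacian kernels and kernel mixtures outperform the standard Gaussian kernel. We determine how the kernel changes the clusters that the loss can recover. Let a fraction $\alpha$ of positive pairs cross between classes, and let $\rho$ be a higher-order conductance of the similarity graph. In every fixed dimension, the Gaussian kernel guarantees accurate soft nearest-neighbor classification when $\alpha\ll\rho^2$. When $\alpha\gg\rho^2$, for every temperature there is a graph on which all its global minimizers perform essentially at chance. The Laplacian kernel succeeds whenever $\alpha\ll\rho$. A Gamma mixture of exponential kernels achieves error $\tilde O(\alpha/\rho)$ on every graph, which is optimal among all learners up to logarithmic factors.

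## 1 Introduction

Contrastive learning trains an embedding by attracting positive pairs and repelling random pairs. Its standard objective is the InfoNCE loss (van den Oord et al., 2018; Chen et al., 2020). The positive pairs define a similarity graph, and one hopes that the embedding reveals the clusters of this graph.

HaoChen et al. (2021) proved such a guarantee for a surrogate, the spectral contrastive loss. Its downstream error is $\tilde O(\alpha/\rho^2)$, where $\alpha$ measures the edges between classes and $\rho$ measures how hard it is to split the graph into many pieces. The square is the loss in Cheeger's inequality.

Tan et al. (2024) returned to InfoNCE itself and wrote it as a graph Laplacian energy plus a repulsive regularizer. They then asked whether a different kernel improves the loss. In their experiments, replacing the Gaussian kernel by $\exp(-r^\gamma/\tau)$ with $\gamma=1$ or $1/2$ usually helped, and mixtures helped most. Their theory does not rank these kernels.

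We prove that the kernel decides whether contrastive learning suffers the Cheeger loss. We use the InfoNCE loss on the unit sphere with its usual weights, and change only the kernel. Our upper bounds need no conditional independence, realizability or class balance, and do not depend on the number of objects.

Our contributions are as follows.

- **Exponential kernels.** The kernel $\exp(-r^\gamma/\tau)$ recovers the classes of every graph when $\alpha\ll\tau\ll\rho^{\max(\gamma,1)}$ (Theorem 3.1). The exponent is optimal for every $\gamma>0$ (Propositions 2.2 and 3.3).
- **The standard loss.** For the Gaussian kernel, the threshold $\alpha\asymp\rho^2$ is sharp up to constants, even for exact global minimizers and with any temperature (Theorem 3.2).
- **An optimal kernel.** A mixture of exponential kernels over temperatures has error $\tilde O(\alpha/\rho)$ (Theorem 4.1). This holds even for embeddings into a circle, and the number of clusters enters only through a logarithm.

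## 2 Background

### 2.1 Similarity graph

Let $\mathcal X$ be a finite set of objects. A similarity graph is a symmetric probability distribution $P$ on $\mathcal X\times\mathcal X$ whose marginal $\mu$ has full support. We write $(x,x^+)\sim P$ for a positive pair and $x^-\sim\mu$ for an independent negative sample. A labeling $y$, with any number of classes, has $\operatorname{cut}(y)=\Pr[y(x)\ne y(x^+)]$.

**Definition 2.1 (Conductance).** A nonempty set $T$ has conductance $\phi(T)=P(T\times T^c)/\mu(T)$. We let $\rho_j$ be the minimum of $\max_i\phi(T_i)$ over disjoint nonempty sets $T_1,\dots,T_j$.

Our only assumption on the graph is $\rho_{k+1}\ge\rho>0$ for some $1\le k<|\mathcal X|$. It says that at most $k$ disjoint sets have conductance below $\rho$.

HaoChen et al. use the variant $\tilde\rho_j$ in which the sets form a partition. Their bound in dimension $k+1$ is $\tilde O(\alpha/\tilde\rho_{\lfloor (k+1)/2\rfloor}^2)$. Their assumption implies ours, because $\tilde\rho_j\le\rho_{2j}$: among $2j$ disjoint sets, keep the $j-1$ lightest and merge all other objects into one part.

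### 2.2 Kernel-InfoNCE

An embedding $f$ maps $\mathcal X$ to the unit sphere $\mathbb S\subset\mathbb R^d$, where $d\ge2$. We put $m=d-1$. A kernel is a continuous function $K:[0,\infty)\to(0,1]$, and $K(z,z')$ means $K(|z-z'|)$. Define
$$
\Delta=|f(x)-f(x^+)|,\qquad Z_f(x)=\mathbb E_{x^-}K(f(x),f(x^-)).
$$
The population Kernel-InfoNCE loss is the sum of an attraction term and a repulsion term:
$$
L(f)=A(f)+R(f),\qquad A(f)=-\mathbb E\log K(\Delta),\qquad R(f)=\mathbb E\log Z_f(x).
$$
The Gaussian kernel $K(r)=e^{-r^2/\tau}$ gives standard InfoNCE with cosine similarity and temperature $\tau/2$.

We call $f$ an *$\varepsilon$-minimizer* if $L(f)\le\min L+\varepsilon$, where the minimum is over all embeddings into $\mathbb S$. The loss with $B$ negatives, minus $\log B$, converges to $L$ as $B\to\infty$ (Wang & Isola, 2020). The convergence is uniform because $K$ is bounded below on $[0,2]$. Thus minimizers of the expected loss with large batches are $\varepsilon$-minimizers.

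### 2.3 Downstream classification

We evaluate an embedding by the soft nearest-neighbor rule of its own kernel. Given $N$ labeled samples $x_i\sim\mu$ and a test point $x\sim\mu$, the rule outputs $y(x_i)$ with probability proportional to $K(f(x),f(x_i))$. Its error probability is $\operatorname{err}_N(f,y)$. The limit as $N\to\infty$ is
$$
\operatorname{err}_\infty(f,y)=\mathbb E\,e(x),\qquad e(x)=\frac{\mathbb E_{x^-}[K(f(x),f(x^-))\mathbf 1\{y(x^-)\neq y(x)\}]}{Z_f(x)} .
$$

The following elementary bound is our benchmark.

**Proposition 2.2.** *Let $0<\alpha\le\rho\le1/2$ and $N<\infty$. There is a graph with $\rho_2\ge\rho$ on which every learner, given the graph and $N$ labeled samples, has error at least $\alpha/(5\rho)$ for some labeling with cut at most $\alpha$.*

*Proof.* See Appendix A.2.

## 3 Exponential Kernels

### 3.1 Main theorem

A kernel has *type* $(\gamma,\tau,b)$ if
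$$
e^{-b}e^{-r^\gamma/\tau}\le K(r)\le e^{-r^\gamma/\tau}\qquad\text{for all }r\ge0 .
$$
This covers every exponential kernel of Tan et al. It also covers their Simple Sum Kernel $e^{-r^2/\tau_2}+e^{-r/\tau_1}$. After multiplication by a constant, which changes neither the loss nor the classifier, that kernel has type $(1,\tau_1,\log2+\tau_2/(4\tau_1^2))$.

**Theorem 3.1.** *Let $K$ have type $(\gamma,\tau,b)$ with $\gamma>0$, and let $\rho_{k+1}\ge\rho$. Put $\bar\gamma=\max(\gamma,1)$ and $q=1/(\bar\gamma+\gamma/m)$. For every $\varepsilon$-minimizer $f$, every labeling with $\operatorname{cut}(y)\le\alpha$, and every $N\in[\tau^{-m/\gamma},\infty]$,*
$$
\operatorname{err}_N(f,y)\le2\varepsilon+\frac{C\alpha}{\tau}+Cd^5\left(\frac{k^{\gamma/m}\,\tau}{\rho^{\bar\gamma}}\right)^{q},
$$
*where $C$ depends only on $\gamma$ and $b$.*

*Proof.* See Appendix A.3.

**Discussions.** Fix $d$ and $k$, and take $\tau=\sqrt{\alpha\rho^{\bar\gamma}}$. The error of minimizers then vanishes with $\alpha/\rho^{\bar\gamma}$. For $\gamma\le1$ this is the best possible threshold, by Proposition 2.2. If $k$ is large, dimension $d\approx\log k$ makes the dependence of the error bound on $k$ polylogarithmic.

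### 3.2 The Gaussian kernel suffers the Cheeger loss

Our lower bounds use one construction. Given a graph on $\mathcal Y$, its *$\alpha$-double* is the following graph on $\mathcal Y\times\{0,1\}$. Draw a positive pair $(u,u^+)$ of $\mathcal Y$ and a uniform bit $i$. Output $((u,i),(u,1-i))$ with probability $\alpha$, and $((u,i),(u^+,i))$ otherwise.

The labeling $y(u,i)=i$ is balanced and has cut $\alpha$. An embedding is *blind* if $f(u,0)=f(u,1)$ for all $u$. Every classifier on a blind embedding has error $1/2$.

**Theorem 3.2.** *For every $d\ge2$ there is $C_d$ with the following property. Let $K(r)=e^{-r^2/\tau}$ with any $\tau>0$, and let $0<C_d\rho^2\le\alpha\le1/2$. There is an $\alpha$-double with $\rho_3\ge\rho$ on which:*

1. *every global minimizer satisfies $\operatorname{err}_\infty(f,y)\ge\frac12-C_d(\rho^2/\alpha)^{1/4}$;*
2. *some blind embedding is a $C_d\rho^2$-minimizer;*
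3. *the bottom $d$ eigenfunctions of the random-walk Laplacian are independent of the label.*

*Proof.* See Appendix A.4.

For approximate minimizers, a similar obstruction holds at every exponent above one.

**Proposition 3.3.** *For all $\gamma>1$, $d\ge2$ and $\varepsilon>0$ there is $C$ with the following property. Let $K(r)=e^{-r^\gamma/\tau}$ with any $\tau>0$, let $0<\rho\le1/2$, and let $C(\rho\log(1/\rho))^\gamma\le\alpha\le1/2$. Then some $\alpha$-double with $\rho_3\ge\rho$ has a blind $\varepsilon$-minimizer.*

*Proof.* See Appendix A.5.

**Discussions.** Theorems 3.1 and 3.2 give a quantitative meaning to the statement that standard contrastive learning is spectral clustering: the two have the same worst-case threshold.

They also separate the kernels. Fix $d$, take $\alpha=\rho^{3/2}$, and let $\rho\to0$. Whatever temperature is chosen for the Gaussian kernel, there is a graph on which its error tends to $1/2$. On the same graph and in the same dimension, the error of the Laplacian kernel with $\tau=\rho^{5/4}$ tends to zero.

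## 4 Using Kernel Mixtures

Theorem 3.1 gives the optimal threshold for $\gamma\le1$, but its rate is only a power of $\alpha/\rho$. To obtain the optimal rate we mix over temperatures. For $\gamma\ge1$ and $M,\sigma>0$, let
$$
K_{M,\sigma}(r)=\mathbb E_{T\sim\mathrm{Gamma}(M/\gamma,\,1)}\,e^{-T(r/\sigma)^\gamma}=\big(1+(r/\sigma)^\gamma\big)^{-M/\gamma}.
$$
For $\gamma=1$ this is a mixture of Laplacian kernels. For $\gamma=2$ it is a mixture of Gaussian kernels, namely a Student kernel.

**Theorem 4.1 (Mixtures are optimal).** *Let $\rho_{k+1}\ge\rho$, $M\ge16d/\rho$ and $0<\alpha\le1$. Put*
$$
\Lambda=1000kM/\alpha,\qquad J=2+\lceil8\log(8/\alpha)\rceil,
$$
*and let $K=K_{M,\sigma}$ with any $\sigma\le\Lambda^{-J}$. For every $\varepsilon$-minimizer $f$, every labeling with $\operatorname{cut}(y)\le\alpha$, and every $N\in[\Lambda^{mJ},\infty]$,*
$$
\operatorname{err}_N(f,y)\le2\varepsilon+50M\alpha\log(8/\alpha)\log\Lambda .
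$$
*In particular, $M=16d/\rho$ gives*
$$
\operatorname{err}_N(f,y)\le2\varepsilon+O\!\left(\frac{d\,\alpha}{\rho}\log^2\frac{dk}{\alpha}\right).
$$

*Proof.* See Appendix A.6.

**Discussions.** For $d=2$, or any polylogarithmic $d$, this matches Proposition 2.2 up to logarithmic factors. So a mixture of Gaussian kernels attains a rate that no single Gaussian kernel attains. If the condition on $\sigma$ holds for one $\alpha$, it holds for all larger values. One embedding therefore serves all those labelings, each at its own rate.

The proof cuts the embedding into pieces, both by label and by a random grid, and scatters the pieces inside a small cap. The attraction cost of a pair is logarithmic in its length. The repulsion saved by spreading over a larger region is also logarithmic in the size of that region. Conductance lets us compare the two scale by scale, and we find a scale at which shortening the long pairs pays for the cutting.

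The price is in labels and bandwidth. For fixed $d$, the number of labels is quasi-polynomial in $k/\alpha$, and $\sigma$ is correspondingly small. Theorem 3.1 needs only polynomially many labels. HaoChen et al. use a linear probe, which needs fewer labels than either.

## 5 Related Work

Arora et al. (2019) gave downstream guarantees under conditional independence. HaoChen et al. (2021) removed this assumption for the spectral loss, and theirs is the closest earlier bound. For InfoNCE, Wang et al. (2022) use augmentation overlap and alignment, and Parulekar et al. (2023) use a restricted function class. Whiteley (2026) relates the loss to softmax similarity search, which underlies our classifier. We know of no earlier guarantee for Kernel-InfoNCE in terms of conductance alone, and no earlier separation between the thresholds of its kernels.

Student kernels are not new in this area. They underlie t-SNE (van der Maaten & Hinton, 2008), where Kobak et al. (2019) study the effect of the tail. Hu et al. (2023) use them for contrastive learning and report gains in low dimension. Shaham & Steinerberger (2017) analyze global minimizers of stochastic neighbor embedding for well-separated clusters of equal size, also by comparison with an explicit embedding.

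Several of our ideas have classical sources. Bühler & Hein (2009) showed that the Cheeger loss of the graph $p$-Laplacian disappears as $p\to1$. Guattery & Miller (1998) used product graphs to defeat spectral partitioning. Random partitions of an embedding appear in Lee et al. (2014), and our choice of scale adapts region growing (Leighton & Rao, 1999). In Appendix A.4, Step 1 uses the trick of Modica & Mortola (1977), and Step 3 is related to the variational formula for the Sinkhorn negentropy (Feydy et al., 2019).

## 6 Conclusion

The tail of the kernel determines which clusters InfoNCE is guaranteed to find. Gaussian tails give the spectral threshold $\rho^2$, Laplacian tails give the optimal threshold $\rho$, and suitable polynomial tails give the optimal rate up to logarithms.

These are worst-case statements about population minimizers over unrestricted embeddings. We do not analyze training, linear probes, or the cross-modal negatives of CLIP. The graphs in our lower bounds depend on the dimension and the temperature.

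## References

- S. Arora, H. Khandeparkar, M. Khodak, O. Plevrakis, N. Saunshi. A theoretical analysis of contrastive unsupervised representation learning. ICML, 2019.
- K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- T. Bühler, M. Hein. Spectral clustering based on the graph $p$-Laplacian. ICML, 2009.
- T. Chen, S. Kornblith, M. Norouzi, G. Hinton. A simple framework for contrastive learning of visual representations. ICML, 2020.
- J. Feydy, T. Séjourné, F.-X. Vialard, S. Amari, A. Trouvé, G. Peyré. Interpolating between optimal transport and MMD using Sinkhorn divergences. AISTATS, 2019.
- S. Guattery, G. Miller. On the quality of spectral separators. *SIAM J. Matrix Anal. Appl.*, 1998.
- J. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. NeurIPS, 2021.
- T. Hu, Z. Liu, F. Zhou, W. Wang, W. Huang. Your contrastive learning is secretly doing stochastic neighbor embedding. ICLR, 2023.
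- D. Kobak, G. Linderman, S. Steinerberger, Y. Kluger, P. Berens. Heavy-tailed kernels reveal a finer cluster structure in t-SNE visualisations. arXiv:1902.05804, 2019.
- J. Lee, S. Oveis Gharan, L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. *J. ACM*, 2014.
- T. Leighton, S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM*, 1999.
- L. van der Maaten, G. Hinton. Visualizing data using t-SNE. *JMLR*, 2008.
- L. Modica, S. Mortola. Un esempio di Γ-convergenza. *Boll. Un. Mat. Ital.*, 1977.
- A. van den Oord, Y. Li, O. Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.
- A. Parulekar, L. Collins, K. Shanmugam, A. Mokhtari, S. Shakkottai. InfoNCE loss provably learns cluster-preserving representations. COLT, 2023.
- U. Shaham, S. Steinerberger. Stochastic neighbor embedding separates well-separated clusters. arXiv:1702.02670, 2017.
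- Z. Tan, Y. Zhang, J. Yang, Y. Yuan. Contrastive learning is spectral clustering on similarity graph. ICLR, 2024. arXiv:2303.15103.
- T. Wang, P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. ICML, 2020.
- Y. Wang, Q. Zhang, Y. Wang, J. Yang, Z. Lin. Chaos is a ladder: a new theoretical understanding of contrastive learning via augmentation overlap. ICLR, 2022.
- N. Whiteley. Similarity search generalisation in contrastive learning with InfoNCE loss. arXiv:2607.09405, 2026.

## A Appendix for Proofs

Let $\mathsf u$ be the uniform probability measure on $\mathbb S$, and let $B(z,r)=\{z'\in\mathbb S:|z-z'|\le r\}$ for $z\in\mathbb S$. We use the standard cap estimates
$$
\tfrac12(r/2)^m\le\mathsf u(B(z,r))\le r^m. \tag{1}
$$
The lower bound holds for $r\le2$ (Ball, 1997, Lemma 2.3). The upper bound holds for all $r$, since a cap of angle $\theta\le\pi/2$ has measure at most $\frac12\sin^m\theta$.

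### A.1 Lemmas

For $\zeta>0$, put $\Omega(\zeta)=\mathbb E\log(1+\zeta/Z_f(x))$.

**Lemma A.1 (Scattering).** *Let $f$ be an $\varepsilon$-minimizer. Form $f'$ by partitioning $\mathcal X$, possibly at random, into pieces on which $y$ is constant, and applying a random orthogonal map to the image of each piece. Suppose that, given the partition, $\mathbb EK(f'(x),f'(x'))\le\zeta$ whenever $x,x'$ lie in different pieces. Then for $N\in[4/\zeta,\infty]$,*
$$
\operatorname{err}_N(f,y)\le2\big(\varepsilon+\mathbb EA(f')-A(f)+3\Omega(\zeta)\big).
$$

*Proof.* Let $w=\zeta/Z_f(x)$ and $e=e(x)$. Distances within a piece are unchanged, so $\mathbb EZ_{f'}(x)\le(1-e+w)Z_f(x)$. Also
$$
\log(1-e+w)\le\log(1+w)-\frac e{1+w}\le2\log(1+w)-e .
$$
Jensen's inequality and $\mathbb EL(f')\ge L(f)-\varepsilon$ now give
$$
\operatorname{err}_\infty\le\varepsilon+\mathbb EA(f')-A(f)+2\Omega(\zeta).
$$

For finite $N$, let $\hat Z$ be the sample average of $K(f(x),f(x_i))$. Since $K\le1$, Chebyshev's inequality gives $\Pr[\hat Z<Z_f(x)/2]\le4/(NZ_f(x))\le w$. The error at $x$ is therefore at most $2e+\min(1,w)\le2e+2\log(1+w)$. ∎

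The *$r$-grid* is the partition of $\mathbb R^d$ into cubes of side $r/\sqrt d$, with a uniformly random shift. Its cells have diameter $r$. It separates two points at distance $\Delta$ with probability at most $d\Delta/r$.

**Lemma A.2 (Covering).** *Let $\rho_{k+1}\ge\rho$. For every $f$ and $r>0$ there is a set $U\subseteq\mathcal X$ such that $f(U)$ is covered by $k$ balls of radius $r$ and*
$$
\mu(U^c)\le\rho^{-1}\,\mathbb E\min(1,d\Delta/r).
$$

*Proof.* Fix a shift of the $r$-grid that separates at most a fraction $\mathbb E\min(1,d\Delta/r)$ of the positive pairs. Pull the cells back to $\mathcal X$, and let $U$ be the union of those with conductance below $\rho$. There are at most $k$ of them. Every other cell $T$ satisfies $\rho\mu(T)\le P(T\times T^c)$. Sum over these cells. ∎

**Lemma A.3 (Counting).** *Suppose $K\ge a$ on $[0,h]$. For every $f$ and every ball $B$ of radius $r\ge h$,*
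$$
\mathbb E\big[\mathbf 1\{f(x)\in B\}/Z_f(x)\big]\le(2/a)(10r/h)^m .
$$

*Proof.* The ball splits into at most $2(10r/h)^m$ sets of diameter at most $h$. This is trivial for $h\ge2$. Otherwise take the Voronoi cells of a maximal $h/2$-separated subset of $B$, and count them by (1). If $f(x)$ lies in such a set $V$, then $Z_f(x)\ge a\mu(f^{-1}V)$. So each set contributes at most $1/a$. ∎

**Lemma A.4 (Bounded attraction).** *Let $K$ have type $(\gamma,\tau,b)$.*

1. *For all $f$, $w\in\mathbb S$ and $c>0$, we have $\mathbb E[e^{-c|f(x)-w|^\gamma/\tau}/Z_f(x)]\le e^{Cd^2}$, where $C=C(c,\gamma,b)$.*
2. *Every $1$-minimizer satisfies $A(f)\le Cd^2$, where $C=C(\gamma,b)$.*

*Proof.* For part 1, put $h=\tau^{1/\gamma}$ and apply Lemma A.3 to the balls $B(w,ih)$. The expectation is at most $2e^{1+b}\sum_{i\ge1}e^{-c(i-1)^\gamma}(10i)^m\le e^{Cd^2}$.

For part 2, use polar coordinates $z=(\cos\theta,\xi\sin\theta)$, in which
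$$
|z-z'|^2=4\sin^2\tfrac{\theta-\theta'}2+\sin\theta\sin\theta'\,|\xi-\xi'|^2 .
$$
Let $T$ replace $\theta$ by $\min(\theta,\pi-\theta)/4$, and let $w^*$ be the reflection of $w$ in the equator. Since $\sin(u/4)/\sin u\in[\frac14,\frac12]$ on $(0,\pi/2]$,
$$
\tfrac14\min(|z-w|,|z-w^*|)\le|Tz-Tw|\le\tfrac12|z-w| .
$$
The upper bound gives $A(Tf)\le2^{-\gamma}A(f)+b$. The lower bound and part 1 give $R(Tf)-R(f)\le\log\mathbb E[Z_{Tf}/Z_f]\le Cd^2$. Now use $L(f)\le L(Tf)+1$. ∎

**Lemma A.5 (Doubles).** *If all subsets of $\mathcal Y$ of measure at most $1/2$ have conductance at least $2\rho$, and $\alpha\le1/2$, then the $\alpha$-double has $\rho_3\ge\rho$.*

*Proof.* Among three disjoint sets, one occupies at most half of each copy of $\mathcal Y$. Its conductance is at least $2(1-\alpha)\rho$. ∎

### A.2 Proof of Proposition 2.2

Let $\mu$ be uniform on $n$ points. Draw $x^+$ independently of $x$ with probability $2\rho$, and set $x^+=x$ otherwise. Then $\phi(T)=2\rho(1-\mu(T))$, so $\rho_2\ge\rho$.

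Let $p=\alpha/(4\rho)\le1/4$, and let $y$ indicate a uniformly random set of $\lfloor pn\rfloor$ points. Its cut is at most $4\rho p=\alpha$. Given the samples, the label of an unseen point is $1$ with probability $p+o(1)$ as $n\to\infty$. Every learner thus has average error at least $p-o(1)$. ∎

### A.3 Proof of Theorem 3.1

We may assume $\varepsilon,\tau\le1$. Put $h=\tau^{1/\gamma}$ and $g=\min(\gamma,1)$.

**Step 1: small values of $Z_f$ are rare.** Lemma A.4 gives $\mathbb E\Delta^\gamma\le Cd^2\tau$. Since $\min(1,u)\le u^g$, the mass left uncovered in Lemma A.2 is at most $(\ell/r)^g$, where
$$
\ell^\gamma=Cd^{\gamma+2}\tau/\rho^{\bar\gamma}\ge h^\gamma .
$$
Take $r=\ell w$ with $w\ge1$. Lemma A.3 and Markov's inequality give, for every $a>0$,
$$
\mu\{Z_f<a\}\le w^{-g}+2e^{1+b}k\,a\,(10\ell w/h)^m. \tag{2}
$$

**Step 2: scatter the classes.** Apply an independent Haar orthogonal map to each class. The attraction increases by at most $\alpha(2^\gamma/\tau+b)\le C\alpha/\tau$. By (1), the expected kernel between different classes is at most
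$$
h^m\Gamma(1+m/\gamma)\le\zeta:=(C_1d^{1/\gamma}h)^m
$$
for some constant $C_1\ge4$. In particular $N\ge4/\zeta$.

Set $a=\zeta/v$ in (2). This gives $\mu\{\zeta/Z_f>v\}\le w^{-g}+(\delta w)^m/v$, with $\delta=Cd^{1/\gamma}k^{1/m}\ell$. The bound is trivially true for $w<1$ as well. Balancing its two terms gives $2(\delta^m/v)^p$, where $p=g/(m+g)\le1/2$. Therefore
$$
\Omega(\zeta)\le2\delta^{mp}\int_0^\infty\frac{v^{-p}}{1+v}\,dv\le Cd\,\delta^{mp}=Cd\,(\delta^\gamma)^q .
$$
Here $\delta^\gamma=Cd^{\gamma+3}k^{\gamma/m}\tau/\rho^{\bar\gamma}$ and $(\gamma+3)q\le4$. Lemma A.1 finishes the proof. ∎

### A.4 Proof of Theorem 3.2

We build a graph on the sphere for which the identity embedding is optimal up to $O(\rho^2)$. Moving the two copies of each point one bandwidth apart costs $\alpha$, so a minimizer cannot afford it. Constants $c,C$ depend only on $d$.

**Construction.** Let $\delta=C_1\rho^2$, with $C_1$ fixed in Step 1. By taking $C_d$ large, we may assume that $\delta$ and $\delta/\alpha$ are as small as needed. Put
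$$
s=\min\Big\{\delta,\frac{\tau}{4(1-\alpha)}\Big\},\qquad\kappa=\frac\delta s-1,\qquad\omega=\frac{2(1-\alpha)s}\tau .
$$
Then $\omega\le1/2$, with equality if $\kappa>0$.

Let $\Psi(\lambda)=\log\int e^{\lambda z_1}d\mathsf u$, and let $\nu$ have density $e^{\kappa z_1-\Psi(\kappa)}$ with respect to $\mathsf u$. Unmarked integrals, norms and variances refer to $\nu$. The energy $\mathcal E(v)=\int|\nabla v|^2$ has generator $\mathcal D=\Delta_{\mathbb S}+\kappa\nabla z_1\cdot\nabla$, and
$$
\mathcal Dz_i=-(m+\kappa z_1)z_i+\kappa\mathbf 1\{i=1\}. \tag{3}
$$

Put $t=\int z_1=\Psi'(\kappa)$ and $\eta=m/\int(1-z_1^2)$. Integrating (3) gives $\kappa=\eta t$. The quantity $\eta$ increases with $\kappa$, because the weights $\cosh(\kappa|z_1|)$ have a monotone likelihood ratio in $|z_1|$.

Laplace's method gives $\int(1-z_1)^j\le C(1+\kappa)^{-j}$ for $j=1,2$. Hence $0\le\eta-\kappa\le C$. With $W=m+\kappa z_1-\eta$, we obtain
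$$
\|W\|\le C,\qquad s\eta\le C\delta,\qquad\omega\eta\tau\le C\delta. \tag{4}
$$

The resolvent $G=(1-s\mathcal D)^{-1}$ is a Markov kernel, reversible for $\nu$. Draw $z\sim\nu$ and $z^+\sim G(z,\cdot)$. By the spectral theorem, for scalar or vector $v$,
$$
Q(v):=\tfrac12\mathbb E|v(z)-v(z^+)|^2=\min_w\big\{\|v-w\|^2+s\,\mathcal E(w)\big\}, \tag{5}
$$
and the minimum is attained at $w=Gv$.

Let $\mathcal Y$ be a finite partition of $\mathbb S$ into sufficiently small cells of positive measure. Its positive pair consists of the cells of $z$ and $z^+$. Our graph is its $\alpha$-double. We identify functions on $\mathcal Y$ with step functions on $\mathbb S$.

**Step 1: conductance.** Put $h=(1+\kappa)^{-1/2}$. We first show that
$$
\inf_{a\in\mathbb R}\int|g-a|\le Ch\int|\nabla g|. \tag{6}
$$
The polar angle has density $p(\theta)\propto e^{\kappa\cos\theta}\sin^{m-1}\theta$. Let $F$ be its distribution function. For $\theta\le h$ we have $F(\theta)\le e^{1/2}hp(\theta)$. For $\theta\ge h$ and $0\le u\le\pi-\theta$,
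$$
p(\theta+u)/p(\theta)\le e^{-2\kappa\sin^2(u/2)}(1+u/h)^{m-1},
$$
so $1-F(\theta)\le Chp(\theta)$. Since also $F(h)\ge chp(h)$, the cap $\{\theta\le h\}$ has measure at least $c$.

Along each meridian, independent angles $\theta,\theta'$ satisfy
$$
\mathbb E|g(\theta)-g(\theta')|\le2\int_0^\pi F(1-F)|g'|\,d\theta\le Ch\,\mathbb E|g'(\theta)| .
$$
Conditioning on $\theta'\le h$ costs a constant factor, so it remains to prove (6) for $\nu$ restricted to the cap. There the density of $\nu$ varies by at most a factor $e^{1/2}$, and the cap is uniformly bi-Lipschitz to a Euclidean ball of radius $h$. The $L^1$ Poincaré inequality for the ball gives (6).

Now let $\nu(T)\le1/2$, $w=G\mathbf 1_T$, and $\Phi(w)=4\int_0^w\min(u,1-u)\,du$. We have $|\mathbf 1_T-w|\ge\min(w,1-w)$ and $|\mathbf 1_T-\Phi(w)|\le2|\mathbf 1_T-w|^2$. By (5), the AM–GM inequality and (6),
$$
Q(\mathbf 1_T)\ge\frac{\sqrt s}2\int|\nabla\Phi(w)|\ge c\sqrt\delta\,\big(\nu(T)-2Q(\mathbf 1_T)\big).
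$$
Since $Q(\mathbf 1_T)=\Pr[z\in T,z^+\notin T]$, the set $T$ has conductance at least $c'\sqrt\delta$. Choose $C_1$ to make this at least $2\rho$. Lemma A.5 gives $\rho_3\ge\rho$.

**Step 2: attraction.** We claim that every $v\in H^1(\nu)$ satisfies
$$
\mathcal E(v)\ge\int(m+\kappa z_1)v^2-\eta\Big(\int v\Big)^2=\eta\operatorname{Var}v+\int Wv^2. \tag{7}
$$
For $\kappa=0$ we have $\eta=m+1$, and this follows from the Poincaré inequality on the sphere.

For $\kappa>0$, put $H=-\mathcal D-(m+\kappa z_1)$. By density we may take $v$ smooth. We use the identity
$$
\langle\psi g,H(\psi g)\rangle=\int\psi^2|\nabla g|^2+\int g^2\psi H\psi. \tag{8}
$$
Write $v=v_\parallel+v_\perp$, where $v_\parallel=\mathbb E[v\mid z_1]$. The two parts are $H$-orthogonal, and we treat them in turn.

- The angular energy of $v_\perp$ is at least $\int(m-1)v_\perp^2/\sin^2\theta$. By (3) with $i=2$, the function $\sin\theta$ is annihilated by the radial part of $H$ plus $(m-1)/\sin^2\theta$. Apply (8) to this radial operator on each meridian, with $\psi=\sin\theta$. There are no boundary terms, because $v_\perp$ vanishes at the poles. Hence $\langle v_\perp,Hv_\perp\rangle\ge0$.
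- Let $t_0\in(0,1)$ solve $t_0(m+\kappa t_0)=\kappa$. Then $\psi=z_1-t_0$ satisfies $H\psi=\kappa t_0\psi$. By (8), $\langle v_\parallel,Hv_\parallel\rangle\ge0$ whenever $v_\parallel$ vanishes at $z_1=t_0$.

Thus $H$ is nonnegative on a subspace of codimension one. By (3), $Hz_1=-\kappa$, so $\langle z_1,Hz_1\rangle=-\kappa t<0$. It follows that $H$ is nonnegative on the $H$-orthogonal complement of $z_1$. Equivalently,
$$
\langle v,Hv\rangle\ge\frac{\langle v,Hz_1\rangle^2}{\langle z_1,Hz_1\rangle}=-\eta\Big(\int v\Big)^2,
$$
which is (7).

Now let $v:\mathbb S\to\mathbb S$ be measurable. Put $w=Gv$ and $r=\|v-w\|$. Apply (7) to the coordinates of $w$, and use
$$
\big||w|^2-1\big|\le2|v-w|,\qquad \operatorname{Var}w\ge\operatorname{Var}v-2r\sqrt{\operatorname{Var}v}.
$$
By (5),
$$
Q(v)\ge r^2-2sr\big(\|W\|+\eta\sqrt{\operatorname{Var}v}\big)+s\eta\operatorname{Var}v+s\int W .
$$
Minimizing over $r$ and using (4) gives $Q(v)/s\ge(1-C\delta)\eta\operatorname{Var}v+\int W-C\delta$. In particular $\eta\operatorname{Var}v\le2Q(v)/s+C$. Since $\operatorname{Var}v=1-|\int v|^2$ and $\int W=m+\eta t^2-\eta$, we conclude that
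$$
Q(v)/s\ge m+\eta\Big(t^2-\Big|\int v\Big|^2\Big)-C\delta\big(1+Q(v)/s\big). \tag{9}
$$
For the identity map, (5) gives $Q(\mathrm{id})/s\le\mathcal E(\mathrm{id})=m$.

**Step 3: repulsion.** Let $c_K=\int K(z,z')\,d\mathsf u(z')$ and $\bar K=K/c_K$. This is a positive definite Markov kernel with respect to $\mathsf u$. It multiplies linear functions by $a=\Psi'(2/\tau)$, and $1-a^2\le C\tau$.

Let $\chi$ be the law of $f(x)$, let $\bar z$ be its mean, and put $\bar Z=\bar K\chi$. By AM–GM,
$$
\iint\frac{\bar K(z,z')}{\sqrt{\bar Z(z)\bar Z(z')}}\,d\chi(z)\,d\chi(z')\le1 .
$$
If $\varphi>0$ and $\int\varphi^2d\mathsf u=1$, then also $\int\varphi\bar K\varphi\,d\mathsf u\le1$. The Cauchy–Schwarz inequality for $\bar K$ gives $\int(\bar K\varphi)\bar Z^{-1/2}d\chi\le1$. Applying Jensen's inequality twice,
$$
\int\log\bar Z\,d\chi\ge2\int\log\bar K\varphi\,d\chi\ge\int\bar K(\log\varphi^2)\,d\chi .
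$$
Take $\log\varphi^2=\lambda\langle n,z\rangle-\Psi(\lambda)$, with $n$ a unit vector along $\bar z$. We obtain
$$
R(f)\ge\log c_K+I(a|\bar z|),\qquad I(u):=\sup_{\lambda\ge0}\{\lambda u-\Psi(\lambda)\}.
$$

The ratio $I'(u)/u$ is increasing, because $\eta$ increases with $\kappa$. So $I$ is a convex function of $u^2$, and $I(u)\ge I(t)+\frac\eta2(u^2-t^2)$. Either $\omega=1/2$, or $t=0$ and $\omega\le1/2$. In both cases (4) gives
$$
R(f)\ge\log c_K+I(t)+\omega\eta(|\bar z|^2-t^2)-C\delta. \tag{10}
$$
If $\chi=\nu$, Gibbs' inequality bounds the repulsion above by $\log c_K+\mathrm{KL}(\nu\|\mathsf u)=\log c_K+I(t)$.

**Step 4: the two copies stay together.** Put $L_0=\omega m+\log c_K+I(t)$. For an embedding $f$, write $v_i=f(\cdot,i)$ and $D=\|v_0-v_1\|^2/\tau$. Then
$$
A(f)=\frac\omega{2s}\big(Q(v_0)+Q(v_1)\big)+\alpha D,\qquad\frac12\sum_i\Big|\int v_i\Big|^2\le|\bar z|^2+\frac{\tau D}4 .
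$$
When we combine (9) and (10), the terms in $|\bar z|^2-t^2$ cancel:
$$
L(f)\ge L_0+(\alpha-C\delta)D-C\delta(1+A(f)). \tag{11}
$$

Let $f^\flat$ be the blind embedding that sends each cell to one of its points. By the upper bounds in Steps 2 and 3 and the uniform continuity of $\log K$, a fine enough partition gives $L(f^\flat)\le L_0+\delta$.

A global minimizer has $A(f)\le C$ by Lemma A.4. Hence (11) gives $D\le C\delta/\alpha$ and $\min L\ge L_0-C\delta$. The latter proves claim 2.

**Step 5: classification.** Let $f$ be a global minimizer. For $z\in\mathbb S$, let $p_z(x)\propto\mu(x)K(z,f(x))$. Let $\beta(z)$ be the probability of label $0$ under $p_z$, and let $\mathsf m(z)$ be the mean of $f$ under $p_z$. Then
$$
\operatorname{err}_\infty=\tfrac12-\tfrac12\int\big(\beta(v_0)-\beta(v_1)\big).
$$
Pinsker's inequality gives
$$
|\beta(z)-\beta(z')|^2\le\tfrac14\big(\mathrm{KL}(p_z\|p_{z'})+\mathrm{KL}(p_{z'}\|p_z)\big)=\frac{\langle z-z',\mathsf m(z)-\mathsf m(z')\rangle}{2\tau}.
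$$
By Jensen's inequality and Lemma A.4(1),
$$
\frac{\mathbb E|\mathsf m(f(x))-f(x)|^2}\tau\le2\log\mathbb E\frac{e^{-|f(x)-f(x^-)|^2/(2\tau)}}{Z_f(x)}\le C .
$$
Cauchy–Schwarz now gives $\|\beta(v_0)-\beta(v_1)\|^2\le C(D+\sqrt D)$. This proves claim 1.

Finally, the Laplacian commutes with flipping the label. Functions that are odd under the flip have Rayleigh quotient at least $2\alpha$. The even functions $1,z_2,\dots,z_d$ span a space with Rayleigh quotients at most $s\eta\le C\delta$, since $\int z_i^2=1/\eta$ for $i\ge2$. For a fine partition, their discretizations have quotients below $2\alpha$. This proves claim 3. ∎

### A.5 Proof of Proposition 3.3

Constants depend only on $\gamma$ and $d$. Let $\delta=c_0/\log(1/\rho)$, with $c_0$ small depending also on $\varepsilon$, and let $\ell=\lfloor\delta/(4\rho)\rfloor$. The hypothesis makes $\alpha\ell^\gamma$ as large as we wish.

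Let $\mathcal Y$ consist of $n$ paths, each with $\ell$ edges, joined at a hub. Write $(a,j)$ for the vertex of path $a$ at distance $j$ from the hub. Each directed edge has weight $\delta/(2n\ell)$, and each tip $(a,\ell)$ has a loop of weight $(1-\delta)/n$.

A set that avoids the hub and meets $r$ paths has measure at most $r/n$ and boundary at least $r\delta/(2n\ell)$. Apply this to a set or to its complement. Lemma A.5 gives $\rho_3\ge\rho$ for the double.

Let $f=(v_0,v_1)$ be a global minimizer, and let $o_0,o_1$ be the images of the hubs. We make it blind in two steps.

**Step 1: merge the hubs.** Since $A(f)\le C$, averaging over paths gives
$$
\sum_j\mathbb E_a|v_i(a,j)-v_i(a,j-1)|^\gamma\le\frac{C\tau\ell}\delta,\qquad\sum_j\mathbb E_a|v_0(a,j)-v_1(a,j)|^\gamma\le\frac{C\tau\ell}{\alpha\delta}.
$$
Fix a small $\xi>0$. Choose the level $1\le j\le\lceil\xi\ell\rceil$ with the smallest term in the second sum. Travel from one hub to the other through this level. Hölder's inequality gives
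$$
E:=\frac{\delta|o_0-o_1|^\gamma}{\tau\ell^\gamma}\le C\Big(\xi^{\gamma-1}+\frac1{\xi\alpha\ell^\gamma}\Big).
$$
Since $\gamma>1$, we can make $E$ arbitrarily small.

Let $O^u$, $0\le u\le1$, be the planar rotations that carry $o_1$ to $o_0$ along a shortest arc. Define $\tilde f$ by replacing $v_1(a,j)$ with $O^{1-j/\ell}v_1(a,j)$. The hubs now coincide and the tips have not moved. Each path edge lengthens by at most $2|o_0-o_1|/\ell$. By Minkowski's inequality, the attraction within classes increases by at most $CE^{1/\gamma}$.

The moved set $V$ has mass at most $\delta$. By Lemma A.4(1), the repulsion at unmoved points increases by at most $C\delta$. At moved points it increases by at most $\mathbb E[\mathbf 1_V\log(1/Z_f)]$.

The derivation of (2) is valid for every $\tau$, and optimizing over $w$ gives $\mu\{Z_f<u\rho^m\}\le Cu^{1/d}$. So $\log(\rho^m/Z_f)$ has an exponential upper tail, and
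$$
\mathbb E[\mathbf 1_V\log(1/Z_f)]\le m\delta\log(1/\rho)+C\sqrt\delta .
$$
With suitable $c_0$ and $\xi$, all these increases total at most $\varepsilon/2$, uniformly in $n$ and $\tau$.

**Step 2: forget the label.** For each path, independently choose one of its two images under $\tilde f$ uniformly at random, and use it for both copies. The result $f'$ is blind. Its expected attraction equals the attraction of $\tilde f$ within classes. Each path has mass at most $1/n$, so Jensen's inequality gives
$$
\mathbb ER(f')\le\mathbb E\log(Z_{\tilde f}+1/n)\le R(\tilde f)+e^{2^\gamma/\tau}/n .
$$
For large $n$, some outcome is an $\varepsilon$-minimizer. ∎

### A.6 Proof of Theorem 4.1

We use only the bounds
$$
M\log_+(r/\sigma)\le-\log K(r)\le M\log(1+r/\sigma). \tag{12}
$$
They give $K\ge1/e$ on $[0,\sigma/M]$. By (1), they also give
$$
\int K(z,z')\,d\mathsf u(z')\le\sigma^m\int_0^1u^{-m/M}du\le2\sigma^m .
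$$

For $i,j\ge0$, put
$$
r_i=\sigma\Lambda^i,\qquad t_i=\Pr[\Delta>r_i],\qquad G_j=\sum_{i\ge j}t_i,\qquad\ell=M\log\Lambda .
$$
The sums are finite because $\Delta\le2$. Note that $2d/\Lambda\le\alpha$.

**Step 1: choose a scale.** Some $j\in\{1,\dots,J-1\}$ satisfies
$$
7t_{j-1}-G_j\le7\alpha. \tag{13}
$$
Otherwise $G_j<7t_{j-1}=7(G_{j-1}-G_j)$ for all these $j$. Then $G_0<8t_0\le8$ and $G_j<\frac78G_{j-1}$. Hence $t_{J-2}\le8(7/8)^{J-2}\le\alpha$, and $j=J-1$ satisfies (13) after all. Fix such a $j$.

**Step 2: scatter at this scale.** Partition $\mathcal X$ by label and by the $r_j$-grid. Fix a ball $B$ of radius $r_{j+1}\le1$, and pick one point in the image of each piece. Apply to each piece an independent Haar orthogonal map, conditioned to send its chosen point into $B$.

The conditioning multiplies expectations of nonnegative functions by at most $1/\mathsf u(B)$. So by (1), Lemma A.1 applies with
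$$
\zeta=\frac{2\sigma^m}{\frac12(r_{j+1}/2)^m}=4\,(2\Lambda^{-j-1})^m ,
$$
and $N\ge\Lambda^{mJ}\ge4/\zeta$.

**Step 3: attraction.** All new distances are at most $4r_{j+1}$. By (12), each pair now costs at most $(j+2)\ell$.

A pair with $\Delta\le r_{j-1}$ changes its cost only if the grid or the labeling separates it. Such pairs have expected mass at most $d/\Lambda+\alpha\le2\alpha$.

A pair with $\Delta>r_{j-1}$ previously cost at least $(j-1)\ell+M\log(\Delta/r_{j-1})$. Its cost therefore increases by at most $3\ell-M\log(\Delta/r_{j-1})$.

Since $\mathbb E\log_+(\Delta/r_{j-1})\ge G_j\log\Lambda$, we get
$$
\mathbb EA(f')-A(f)\le\ell\,\big(3t_{j-1}-G_j+2(j+2)\alpha\big). \tag{14}
$$

**Step 4: overlap.** For $i\ge j$, let $U_i$ be the set given by Lemma A.2 at radius $r_i$. Then
$$
\rho\sum_{i\ge j}\mu(U_i^c)\le\sum_{i\ge j}t_{i-1}+\mathbb E\sum_{i\ge j}\frac{d\Delta}{r_i}\mathbf 1\{\Delta\le r_{i-1}\}\le G_{j-1}+\frac{2d}\Lambda .
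$$
Let $\iota(x)$ be the first $i\ge j$ with $x\in U_i$. It follows that $\iota$ is finite and $\mathbb E(\iota-j)\le(G_{j-1}+\alpha)/\rho$.

Lemma A.3 with $h=\sigma/M$ gives
$$
\zeta\,\mathbb E[\mathbf 1_{U_i}/Z_f]\le8ek\,(20M/\Lambda)^m\Lambda^{m(i-j)} .
$$
For $a\ge1$ and $w\ge0$ we have $\log(1+w)\le\log a+w/a$. Apply this with $w=\zeta/Z_f$ and $a=\Lambda^{2m(\iota-j)}$:
$$
\Omega(\zeta)\le\frac{2m\log\Lambda}\rho(G_{j-1}+\alpha)+16ek\cdot\frac{20M}\Lambda\le\frac\ell8(G_{j-1}+\alpha)+\alpha. \tag{15}
$$
The last step uses $M\ge16d/\rho$ and the definition of $\Lambda$.

**Step 5: combine.** Add (14) to three times (15). Using $G_{j-1}=t_{j-1}+G_j$, $\ell\ge1$ and (13),
$$
\mathbb EA(f')-A(f)+3\Omega(\zeta)\le\ell\Big(\frac{7t_{j-1}-G_j}2+(2j+8)\alpha\Big)\le(2j+12)\,\ell\alpha .
$$
Finally, $2j+12\le16+16\log(8/\alpha)\le25\log(8/\alpha)$. Lemma A.1 gives the first bound of the theorem. The second follows when $\alpha\le\rho$, and is trivial otherwise. ∎
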